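# Asynchronous Federated Learning with Similar Clients: Staleness Multiplies the Dissimilarity, Not the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous personalized federated learning, clients compute at every time step, but client $k$ reaches the server only once every $H_k$ steps. Ma et al. (2022) state an $O(T^{-2/3})$ error bound for the global model in this setting. Synchronous methods achieve better rates by exploiting acceleration and the similarity of the clients, but they wait for the slowest client in every round. We present an asynchronous method with multilevel corrections (AsyMLC) that exploits both without this waiting. With exact gradients, condition number $\kappa=L/\mu$ and Hessian dissimilarity $\delta$, it reaches accuracy $\epsilon$ in time
$$O\Big(\big(\sqrt\kappa+\bar H\sqrt{\delta/\mu}+H_{\max}\big)\log(1/\epsilon)\Big),$$
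where $\bar H$ is the weighted root-mean-square period. Thus no period multiplies $\sqrt\kappa$, and the longest period is only an additive term. With stochastic gradients, the error is $O(\sum_kp_k^2\sigma_k^2/(\mu T))$ plus exponentially decaying terms. Each message contains at most five vectors. For equal weights and noise levels, we prove lower bounds that determine the optimal time of zero-respecting algorithms up to logarithmic factors, for every choice of periods.

**Keywords:** Federated learning; Asynchronous optimization; Second-order similarity

## 1. Introduction

Personalized federated learning (PFL) fits one model per client while the data stay on the clients. In its bi-level form it has three parts: (i) clients compute gradients on their own data; (ii) a server combines their messages into a global model; (iii) each client fits a personal model anchored at the global one. All the communication goes into the global model.

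Two kinds of heterogeneity make that model costly to learn. Clients differ in how often they can communicate, and they differ in their data. Ma et al. (2022) address both with AsyPFL, in which each client has its own communication period. Their main result, Theorem 2, states that the global model has error $O(T^{-2/3})$ on smooth strongly convex problems.

A better exponent is already available. Accelerated minibatch SGD, run at the pace of the slowest client, has noise term $O(1/T)$ and reduces the initial error by a constant factor every $O(H_{\max}\sqrt\kappa)$ steps (Woodworth et al. (2020)). If gradients are exact and the clients' Hessians differ by at most $\delta$, the method of Kovalev et al. (2022) lowers this time to $O(\sqrt\kappa+H_{\max}(1+\sqrt{\delta/\mu}))$. That method needs a gradient from every client in every round. The question is whether its gain survives when different clients report at different rates.

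We make three contributions. First, we design AsyMLC. A team of fast clients optimizes a corrected objective continually. Each slower group of clients refreshes its own part of the correction at its own pace, at a forecast of where the model will be.

Second, we prove that AsyMLC reduces the initial error by a constant factor every $O(\sqrt\kappa+\bar H\sqrt{\delta/\mu}+H_{\max})$ steps and has linear speedup in its leading noise term. The bound requires no assumption beyond those of Ma et al. (2022), because $\delta=L$ is always admissible.

Finally, we prove that each term of this time constant is necessary for zero-respecting algorithms. We also determine the best team size, and the optimal training time up to logarithms, for noisy gradients.

## 2. Related Work

**Federated Learning with Similar Clients** The bi-level objective of Ma et al. (2022) is a Fisher-weighted version of Ditto (Li et al. (2021)). Rates of order $1/T$ for local SGD appear in Stich (2019), Li et al. (2020) and Woodworth et al. (2020). Patel et al. (2026) analyze local SGD under second-order heterogeneity. Corrected local objectives go back to DANE (Shamir et al. (2014)). Arjevani and Shamir (2015) proved that order $\sqrt{\delta/\mu}\log(1/\epsilon)$ rounds are necessary, and Kovalev et al. (2022) attained this bound with optimal local computation; see also Jiang et al. (2024). Bylinkin et al. (2026) contact two groups of clients at different frequencies, determined by the groups' similarity constants. We know of no earlier accelerated method that exploits Hessian similarity under arbitrary prescribed periods without slowing to the longest one.

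**Asynchronous Optimization** The closest method is that of Zhang and Jaillet (2025). They update dual blocks at different rates and obtain sublinear bounds for nonsmooth problems, in terms of average periods and first-order similarity. We borrow their idea of mixing proximal centers from several timescales. Woodworth et al. (2021) settle the homogeneous synchronous problem up to logarithms, and Tyurin and Richtárik (2024) study unequal communication times without similarity. Our stochastic lower bound follows the approach of these two works and uses the probabilistic zero-chains of Arjevani et al. (2023). Tyurin (2026) shows that similarity cannot remove the statistical cost of slow *computation*, whereas our results concern slow *communication*.

We also use accelerated proximal steps (Monteiro and Svaiter (2013)), accelerated SGD and restarts (Lan (2012); Ghadimi and Lan (2013)), and the anytime online-to-batch inequality (Cutkosky (2019)). Our nested corrections resemble those of multigrid optimization (Nash (2000)).

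## 3. Asynchronous Learning with Multilevel Corrections (AsyMLC)

### 3.1. AsyMLC: Preliminaries and Problem Formulation

**Notations** There are $M\ge2$ clients with weights $p_k>0$ that sum to one. As in Theorem 2 of Ma et al. (2022), we study the outer problem
$$F^*=\min_\omega F(\omega),\qquad F=\sum_{k=1}^Mp_kF_k,$$
on $\mathbb R^d$ or $\ell_2$. Let $\omega^*$ be a minimizer, $\omega^0$ the initial model, and $R=\|\omega^0-\omega^*\|$. The letters $c,C$ denote positive universal constants that may change between occurrences.

Each client may query one stochastic gradient per time step. Client $k$ uploads and then downloads at the end of steps $H_k,2H_k,\dots$. In the notation of Ma et al., $H_k=\pi_kE$. We sort the periods as $H_1\le\dots\le H_M=H_{\max}$ and put
$$\bar H=\Big(\sum_kp_kH_k^2\Big)^{1/2}.$$
The server outputs $\omega^T$ after $T$ steps. Our upper bounds only need a contact in every $H_k$ consecutive steps, so they also cover irregular contact times.

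**Assumption 1** *(Smooth convex clients) Each $F_k$ is convex and $L$-smooth.*

**Assumption 2** *(Strong convexity) $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.*

**Assumption 3** *(Bounded variance) Each query of client $k$ uses a fresh independent sample and returns an unbiased gradient with variance at most $\sigma_k^2$.*

**Assumption 4** *(Gradient discrepancy) For all clients $k,l$ and points $x,y$,*
$$\|\nabla(F_k-F_l)(x)-\nabla(F_k-F_l)(y)\|\le\delta\|x-y\|+\chi .$$

Assumption 4 excludes no problem, and any valid pair $(\delta,\chi)$ may be used:

- The pair $(L,0)$ is always valid, since $\nabla F_k-\frac L2\mathrm{Id}$ is $\frac L2$-Lipschitz by Assumption 1.
- The pair $(\delta,0)$ expresses Hessian similarity.
- The pair $(0,4\chi_0)$ is valid if $\|\nabla F_k-\nabla F\|\le\chi_0$ everywhere. By Jensen's inequality, this follows from the discrepancy assumption of Ma et al., imposed at every point with constant $\chi_0$.

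By averaging, Assumption 4 also holds for the difference of any two convex combinations of the $F_k$.

### 3.2. AsyMLC: Algorithm

**Levels** Fix an integer $h\in[64\bar H,64H_{\max}]$ and group the clients as
$$\mathcal C_0=\{k:H_k\le h\},\qquad \mathcal C_j=\{k:2^{j-1}h<H_k\le2^jh\}\quad(j\ge1).$$
Empty levels are omitted from all sums and loops, and $J$ is the last nonempty level. Put
$$P_j=\sum_{k\in\mathcal C_j}p_k,\qquad Q_j=\sum_{i\le j}P_i,\qquad\theta_j=P_j/Q_j .$$
Since $4^j<4H_k^2/h^2$ for $k\in\mathcal C_j$ and $j\ge1$,
$$\sum_{j\ge1}P_j4^j\le2^{-10},\qquad P_0\ge1-2^{-12},\qquad 2^Jh\le64H_{\max}.\tag{1}$$

**Team** Choose a probability vector $q$ supported in $\mathcal C_0$, and call its support the *team*. Let $H(q)=1$ if the team is a single client. Otherwise let $H(q)$ be the longest period in the team. Define
$$\phi=\sum_kq_kF_k,\qquad \sigma^2(q)=\sum_kq_k^2\sigma_k^2,\qquad \nu^2=\max_j\frac1{P_j}\sum_{k\in\mathcal C_j}p_k^2\sigma_k^2\le\max_kp_k\sigma_k^2 .$$

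**Differences** Let
$$f_j=\frac1{P_j}\sum_{k\in\mathcal C_j}p_kF_k,\qquad \Phi_{-1}=\phi,\qquad\Phi_j=\frac1{Q_j}\sum_{i\le j}P_if_i,\qquad G_j=f_j-\Phi_{j-1}.$$
Then $\Phi_j=\Phi_{j-1}+\theta_jG_j$, and therefore
$$f_j-\phi=G_j+\sum_{i<j}\theta_iG_i.\tag{2}$$
For a linear combination of the $F_k$, the symbol $\widehat\nabla$ denotes the estimate that replaces each $\nabla F_k$ by the mean of $h$ fresh stochastic gradients.

**Blocks** A stage consists of $N$ *ticks*, where $N$ is a positive multiple of $2^J$. Let $A_t=t^2$ and $a_t=A_t-A_{t-1}$. Level $j$ divides $\{1,\dots,N\}$ into consecutive blocks of length $2^j$. For such a block $I$, put
$$P_I=P_j,\qquad\theta_I=\theta_j,\qquad a_I=\sum_{n\in I}a_n,\qquad m_I=128\Lambda P_I|I|^2,$$
where $\Lambda>0$ is a parameter. We write $I^-$ for the preceding block of the same level, and $I^+,I^{++}$ for the next two.

---

**Algorithm 1** One stage of AsyMLC.

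**Server executes:**

Set $x_0=\omega^0$, and set $w_I=x_0$ for the first two blocks of each level. For $t=1,\dots,N$:

1. *Forecast.* For each block $I$ starting at $t$, with level $j$ and last tick $t'$, set
$$\hat y_I=\frac{A_{t'-2|I|}\,x_{t'-2|I|}+a_{I^-}w_{I^-}+a_Iw_I}{A_{t'}},\qquad\gamma_I=\widehat\nabla G_j(\hat y_I).$$
For the first block of a level, use $\hat y_I=x_0$.

2. *Mix.* Set
$$z_t=\frac{\sum_{I\ni t}(m_I/a_I)w_I}{\sum_{I\ni t}m_I/a_I},\qquad y_t=\frac{A_{t-1}x_{t-1}+a_tz_t}{A_t},\qquad\lambda_t=\sum_{I\ni t}\theta_I\gamma_I .$$

3. *Update.* Set $(x_t,v_t,r_t)=\mathrm{TeamUpdate}(y_t,\lambda_t)$.

4. *Audit.* For each block $I$ ending at $t$, with level $j$, set
$$b_I=\sum_{I'\supseteq I}\theta_{I'}\gamma_{I'}-\gamma_I,\qquad s_I=r_t+\widehat\nabla(f_j-\phi)(v_t)+b_I-\lambda_t,$$
$$\bar z_I=\frac1{a_I}\sum_{n\in I}a_nz_n,\qquad w_{I^{++}}=\bar z_I-\frac{P_Ia_I}{m_I}s_I .$$
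All audits of tick $t$ share the minibatches of $\mathcal C_0$ at $v_t$.

Return $x_N$.

**TeamUpdate$(y,\lambda)$:**

Let $K=\lceil h/H(q)\rceil$, $B_i=i^2/K^2$ and $\alpha_i=B_i-B_{i-1}$. Set $u_0=\bar u_0=y$ and $r^0=0$. For $i=1,\dots,K$:

1. Set $v^i=(B_{i-1}\bar u_{i-1}+\alpha_iu_{i-1})/B_i$.
2. Form the estimate $g^i$ of $\nabla\phi(v^i)+\lambda$ from $H(q)$ fresh samples per team member.
3. Set
$$r^i=r^{i-1}+\alpha_ig^i,\qquad u_i=y-\frac{r^i}{\Lambda(1+B_i)},\qquad\bar u_i=\frac{B_{i-1}\bar u_{i-1}+\alpha_iu_i}{B_i}.$$

Return $(\bar u_K,v,r^K)$, where $v=v^i$ for an independent index $i$ drawn with probability $\alpha_i$.

---

The corrections $b_I$ are the central device. Each stays fixed throughout its block, so a slow level never has to respond to a fast one. Their weighted sum vanishes at every tick, so they introduce no bias. At the end of a block, the corrected gradient of its level differs from the team's only by forecast errors, which scale with $\delta$ instead of $L$.

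Algorithm 1 lists the operations in logical order. The result of an audit is not needed until a full block later, so the operations can overlap in real time (Lemma 1).

### 3.3. AsyMLC: Theoretical Analysis

We first bound the error with a fixed parameter $\Lambda$, and then with restarts. After that we turn to optimality and the choice of the team.

**Theorem 1** *Let Assumptions 1, 3 and 4 hold, and let $\Lambda\ge\max\{2000\,\delta,\ 8LH(q)^2/h^2\}$. Algorithm 1 takes at most $18hN$ time steps, and*
$$\mathbb E[F(x_N)]-F^*\le\frac{256\Lambda R^2}{N^2}+\frac{CN}{\Lambda}\Big(\frac{\nu^2+\sigma^2(q)}h+\chi^2\Big).$$

The constants do not depend on the number of levels. Restarting gives our main result.

**Theorem 2** *Let Assumptions 1–4 hold.*

*(a) For any $h$ and $q$ as above, put $\tau=H(q)\sqrt\kappa+h\sqrt{\delta/\mu}+H_{\max}$. For $T\ge C\tau$, restarted AsyMLC satisfies*
$$\mathbb E[F(\omega^T)]-F^*\le\mu R^2e^{-cT/\tau}+C\,\frac{\nu^2+\sigma^2(q)+h\chi^2}{\mu T}.\tag{3}$$

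*(b) Put $\sigma=\max_k\sigma_k$ and*
$$\tau_1=\sqrt\kappa+\bar H\sqrt{\delta/\mu}+H_{\max},\qquad\tau_2=H_{\max}\sqrt\kappa .$$
*For $T\ge C\tau_1$, restarted AsyMLC with at most one change of $(h,q)$ satisfies*
$$\mathbb E[F(\omega^T)]-F^*\le C\Big(\mu R^2e^{-cT/\tau_1}+\frac{\sum_kp_k^2\sigma_k^2}{\mu T}+\frac{\sigma^2+\bar H\chi^2}{\mu T}\,e^{-cT/\tau_2}\Big).\tag{4}$$
*If all $p_k\sigma_k^2$ are equal, then (4) holds with $\tau_2=\bar H\sqrt\kappa+H_{\max}$.*

For the lower bounds we take $\omega^0=0$. An algorithm is *zero-respecting* if each query, and the output, uses only coordinates that are nonzero in some oracle answer that could already have reached the party concerned. Such an algorithm may be randomized, and its messages may have any length. AsyPFL's global iteration and AsyMLC both belong to this class.

**Theorem 3** *Let $\max_kp_k\le1/2$, $\kappa\ge4$, $0<\delta\le L-\mu$ and $R>0$. For any periods and any $T$, there are $\mu$-strongly convex quadratics $F_k$ on $\ell_2$ with $\|\omega^*\|=R$ that satisfy Assumptions 1–4 with $\chi=\sigma_k=0$, and on which every zero-respecting algorithm has*
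$$F(\omega^T)-F^*\ge\frac{\mu R^2}2\exp\Big(-\frac{32\,T}{\max\{\sqrt\kappa,\ \bar H\sqrt{\delta/\mu}\}}\Big).$$
*If $T<H_{\max}$, the exponential factor can be omitted.*

Each term of $\tau_1$ is therefore necessary. If $H_{\max}=O(\sqrt\kappa+\bar H\sqrt{\delta/\mu})$, the optimal time with exact gradients is $\Theta(\tau_1\log(\mu R^2/\epsilon))$ for $\epsilon\le\mu R^2/4$, with no logarithmic gap. This condition holds, for example, whenever $p_M\delta\ge\mu$.

**Theorem 4** *Let $p_k=1/M$, $\sigma_k=\sigma$, $\chi=0$, $\kappa\ge33$, $0<\delta\le L-\mu$ and $0<\epsilon\le\mu R^2/144$. Put $\tilde H_1=1$ and $\tilde H_n=H_n$ for $n\ge2$, and define*
$$\mathcal T=H_{\max}+\bar H\sqrt{\frac\delta\mu}+\min_{1\le n\le M}\Big\{\tilde H_n\sqrt\kappa+\frac{\sigma^2}{n\mu\epsilon}\Big\}.$$
*Let $T_{\min}$ be the least time in which a zero-respecting algorithm guarantees expected error at most $\epsilon$ on all instances satisfying Assumptions 1–4 with $\|\omega^*\|\le R$. Then*
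$$\frac{c\,\mathcal T}{\log(eM)}\le T_{\min}\le C\,\mathcal T\log\frac{\mu R^2}\epsilon .$$
*AsyMLC attains the upper bound when the team consists of the $\min\{n,\lceil M/2\rceil\}$ fastest clients, for a minimizing $n$.*

Table 1 compares these results with earlier ones. All four theorems are proved in the supplemental material.

**Table 1:** Time to reach accuracy $\epsilon$ with equal weights and noise levels. Constants and logarithms are omitted, and synchronous methods are charged $H_{\max}$ per round. Rows involving $\delta$ use the pair $(\delta,0)$.

| Algorithm | Gradients | Time |
|---|---|---|
| AsyPFL, as stated by Ma et al. (2022) | noisy | proportional to $\epsilon^{-3/2}$ |
| Accelerated minibatch SGD | noisy | $H_{\max}\sqrt\kappa+\frac{\sigma^2}{M\mu\epsilon}$ |
| Kovalev et al. (2022) | exact | $\sqrt\kappa+H_{\max}\sqrt{\delta/\mu}+H_{\max}$ |
| **AsyMLC and lower bound** | exact | $\sqrt\kappa+\bar H\sqrt{\delta/\mu}+H_{\max}$ |
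| **AsyMLC and lower bound** | noisy | $\min_n\{\tilde H_n\sqrt\kappa+\frac{\sigma^2}{n\mu\epsilon}\}+\bar H\sqrt{\delta/\mu}+H_{\max}$ |

## 4. Discussion

### 4.1. Performance Comparison

In the bound of Ma et al. (2022), the initial error, the noise and the staleness term all decay like $T^{-2/3}$, and each carries a factor $\kappa$. In (4), the leading noise term decays like $1/T$ without this factor, and everything else decays exponentially. Under their discrepancy assumption we may take $\delta=0$, which gives $\tau_1=\sqrt\kappa+H_{\max}$.

For a common period $H$, the last term of (4) is $O(\sqrt\kappa(H\sigma^2+H^2\chi^2)/(\mu T^2))$. The corresponding term in the local SGD bound of Woodworth et al. (2020) has $\kappa$ in place of $\sqrt\kappa$.

Using similarity and asynchrony together can be polynomially faster than using either alone. Let $M$ be a large square, with equal weights and exact gradients. Give one client period $M$ and the others period $\sqrt M$, and let $\delta/\mu=M$ and $\kappa=M^2$. Then AsyMLC has time constant $O(M)$, while the synchronous bound of Kovalev et al. is of order $M^{3/2}$. By Theorem 3 with $\delta=L-\mu$, any guarantee for a zero-respecting asynchronous method that ignores similarity is also $\Omega(M^{3/2})$.

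### 4.2. Scope of the Results

AsyMLC keeps the communication schedule of AsyPFL but changes its update rule. It needs bounds on $L$, $\mu$, $\delta$ and the periods, and we have not optimized its constants. The lower bounds cover zero-respecting algorithms with no restriction on the dimension. We do not claim that the dependence on $\chi$ is optimal.

## 5. Conclusion

AsyMLC lets every client contribute to an accelerated, similarity-aware method at its own pace. In the resulting time constant, conditioning is paid for by local computation, dissimilarity is paid for at the root-mean-square period, and the longest period is additive. Lower bounds show that all three costs are necessary for zero-respecting algorithms.

## References

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

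D. Bylinkin, S. Skorik, D. Bystrov, L. Berezin, A. Avetisyan, and A. Beznosikov. Accelerated methods with complexity separation under data similarity for federated learning problems. arXiv:2601.08614, 2026.

E. T. Copson. Note on series of positive terms. *Journal of the London Mathematical Society*, 1928.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM Journal on Optimization*, 2013.

X. Jiang, A. Rodomanov, and S. Stich. Stabilized proximal-point methods for federated optimization. *NeurIPS*, 2024.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.

G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

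T. Li, S. Hu, A. Beirami, and V. Smith. Ditto: Fair and robust federated learning through personalization. *ICML*, 2021.

X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang. On the convergence of FedAvg on non-IID data. *ICLR*, 2020.

Z. Ma, Y. Lu, W. Li, and S. Cui. Asynchronous personalized federated learning with irregular clients. *ACML*, 2022.

R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

S. Nash. A multigrid approach to discretized optimization problems. *Optimization Methods and Software*, 2000.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

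O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

S. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

J. Zhang and P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.

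## Supplemental Material

### A. Two Lemmas

**Lemma 1** *Algorithm 1 can be executed in $18hN$ time steps, with at most five vectors sent in each direction per contact.*

**Proof.** Let one tick last $12h$ steps. Measure time in ticks, so that tick $t$ is the interval $(t-1,t]$, and start the clock at $-2^{J-1}$. The stage then lasts $12h(N+2^{J-1})\le18hN$ steps. Clients use even steps for TeamUpdate and odd steps for forecasts and audits.

*Team.* A single-client team downloads $(y_t,\lambda_t)$ within $h$ steps, runs TeamUpdate locally in $2h$ steps, and uploads three vectors within $h$ more steps. For a larger team, the server runs the loop. One iteration takes $H(q)$ steps to download, $2H(q)$ to sample and $H(q)$ to upload. The total is $4H(q)K\le8h$. In both cases TeamUpdate fits within its tick.

*Requests.* A request asks a client for one minibatch of size $h$ at one point. A client of level $i$ can serve two requests in a window of $2^{i-1}$ ticks, which is $6\cdot2^ih$ steps. It downloads in the first sixth of the window, samples in the next four sixths, and uploads in the last sixth.

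Let $I$ have level $j$ and end at $t$. Post its audit to $\mathcal C_j$ at time $t$. The answers arrive by time $t+2^{j-1}$, as does $\widehat\nabla\phi(v_t)$ from the level-0 audit. The server then knows $s_I$, $w_{I^{++}}$ and $\hat y_{I^{++}}$.

At time $t+2^{j-1}$, post the forecast for $I^{++}$ to all levels $i\le j$. The answers arrive by time $t+2^j$, when $I^{++}$ begins. The first two forecasts of level $j$ are evaluated at $x_0$ and are posted at times $-2^{j-1}$ and $2^{j-1}$.

Forecasts of level $j$ are posted at odd multiples of $2^{j-1}$, so forecasts of different levels are never posted together. A client of level $i$ thus receives requests only at multiples of $2^{i-1}$, with at most one audit and one forecast each time. These account for two vectors per message, and TeamUpdate accounts for at most three. Audits that cannot affect $x_N$ are used only in the analysis and need not be executed. ∎

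From now on we use the logical order of Algorithm 1. All variables have finite second moments by Assumptions 1 and 3.

**Lemma 2** *Fix $y$ and $\lambda$, let $\psi=\phi+\langle\lambda,\cdot\rangle$, and let $(x,v,r)=\mathrm{TeamUpdate}(y,\lambda)$. Put*
$$D=\frac{\|r\|^2}\Lambda+\Lambda\sum_i\alpha_i\|u_i-y\|^2 .$$
*If $\Lambda\ge8LH(q)^2/h^2$, then $\mathbb Er=\mathbb E\nabla\psi(v)$, and*
$$\mathbb E\big[\psi(x)-\psi(v)-\langle\nabla\psi(v),y-v\rangle\big]\le-\frac14\mathbb ED+\frac{2\sigma^2(q)}{h\Lambda},\tag{5}$$
$$\Lambda\|x-y\|^2\le D,\qquad\Lambda\mathbb E\|v-y\|^2\le64\,\mathbb ED,\qquad\Lambda\mathbb E\|x-v\|^2\le81\,\mathbb ED.\tag{6}$$

**Proof.** Write $g^i=\nabla\psi(v^i)+\xi_i$. Given the past, $\xi_i$ has mean zero and second moment at most $\sigma^2(q)/H(q)$. Since $r=\sum_i\alpha_ig^i$, we get $\mathbb Er=\mathbb E\nabla\psi(v)$.

The point $u_i$ minimizes the $\Lambda$-strongly convex function
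$$\Omega_i(u)=\langle r^i,u-y\rangle+\tfrac{\Lambda(1+B_i)}2\|u-y\|^2 .$$
Hence
$$\Omega_i(u_i)\ge\Omega_{i-1}(u_{i-1})+\tfrac\Lambda2\|u_i-u_{i-1}\|^2+\alpha_i\langle g^i,u_i-y\rangle+\tfrac{\Lambda\alpha_i}2\|u_i-y\|^2 .$$
As $\Omega_0(u_0)=0$ and $\Omega_K(u_K)=-\|r\|^2/(4\Lambda)$, summation gives
$$\sum_i\alpha_i\langle g^i,u_i-y\rangle\le-\frac D4-\frac\Lambda2\sum_i\|u_i-u_{i-1}\|^2.\tag{7}$$

Let $\ell_i$ be the affine tangent of $\psi$ at $v^i$. We have $\bar u_i-v^i=\frac{\alpha_i}{B_i}(u_i-u_{i-1})$ and $\frac{L\alpha_i^2}{2B_i}\le\frac{2L}{K^2}\le\frac\Lambda4$. Smoothness and convexity therefore give
$$B_i\psi(\bar u_i)\le B_{i-1}\psi(\bar u_{i-1})+\alpha_i\ell_i(u_i)+\tfrac\Lambda4\|u_i-u_{i-1}\|^2 .$$
By Young's inequality,
$$\alpha_i\ell_i(u_i)\le\alpha_i\ell_i(y)+\alpha_i\langle g^i,u_i-y\rangle-\alpha_i\langle\xi_i,u_{i-1}-y\rangle+\tfrac\Lambda4\|u_i-u_{i-1}\|^2+\frac{\alpha_i^2\|\xi_i\|^2}\Lambda .$$
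Sum over $i$, apply (7), and take expectations. Since $\sum_i\alpha_i^2\le2/K$ and $KH(q)\ge h$, this proves (5).

The first bound in (6) is Jensen's inequality for $x=\sum_i\alpha_iu_i$. For the second, $u_0=y$ and $\alpha_i\le3\alpha_{i-1}$ for $i\ge2$, so
$$\|v^i-y\|\le\frac4{B_i}\sum_{l\le i}\alpha_l\|u_l-y\| .$$
The weighted Hardy inequality (Copson (1928)) states that, for positive $\alpha_i$ with partial sums $B_i$ and any $\rho_i\ge0$,
$$\sum_i\alpha_i\Big(\frac1{B_i}\sum_{l\le i}\alpha_l\rho_l\Big)^2\le4\sum_i\alpha_i\rho_i^2 .$$
This gives the second bound. The third follows from the triangle inequality in $L^2$. ∎

### B. Proof of Theorem 1

Sums over $I$ run over all blocks of all levels. In a term indexed by $I$, the letter $j$ denotes its level and $t$ its last tick. Let $D_t$ be the quantity $D$ of Lemma 2 at tick $t$, and put
$$\psi_t=\phi+\langle\lambda_t,\cdot\rangle,\qquad\Psi_I=f_j+\langle b_I,\cdot\rangle,\qquad\Gamma_I=\Psi_I-\psi_t,$$
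$$d_t=x_t-y_t,\qquad e_I=\nabla G_j(v_t)-\gamma_I .$$
We track the five quantities
$$\mathsf D=\sum_{t=1}^NA_t\mathbb ED_t,\qquad\mathsf W=\sum_Im_I\mathbb E\|\bar z_I-w_I\|^2,\qquad\mathsf Z=\frac{N^3}\Lambda\Big(\frac{\nu^2+\sigma^2(q)}h+\chi^2\Big),$$
$$\mathsf U=\frac1\Lambda\sum_IP_IA_t\mathbb E\|e_I\|^2,\qquad\mathsf S=\frac1\Lambda\sum_IP_IA_t\mathbb E\|s_I\|^2 .$$
We will repeatedly use
$$A_nx_n=A_{n-1}x_{n-1}+a_nz_n+A_nd_n,\qquad a_I^2\le4|I|^2A_t.\tag{8}$$

**Step 1: splitting the error into blocks.** For every tick $n$,
$$\sum_{I\ni n}P_Ib_I=\sum_{I\ni n}(Q_j\theta_j-P_j)\gamma_I=0 .$$
Thus $\sum_{I\ni n}P_I\Psi_I=F$. Apply this identity to $A_nF(x_n)-A_{n-1}F(x_{n-1})-a_nF^*$ and sum over $n$. The result is
$$A_N(F(x_N)-F^*)=\sum_IP_I\Delta_I,\qquad\Delta_I=A_t\Psi_I(x_t)-A_{t-|I|}\Psi_I(x_{t-|I|})-a_I\Psi_I(\omega^*).$$
Let $\ell_I$ be the tangent of the convex function $\Psi_I$ at $v_t$. Bound the last two values of $\Psi_I$ from below by $\ell_I$ and use (8):
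$$\Delta_I\le A_t\big[\Psi_I(x_t)-\ell_I(y_t)\big]+\Big\langle\nabla\Psi_I(v_t),\ a_I(\bar z_I-\omega^*)+\sum_{n\in I,\,n<t}A_nd_n\Big\rangle .$$
The second argument of the inner product is determined before TeamUpdate is called at tick $t$. Conditionally on the history up to that call, $s_I$ and $\nabla\Psi_I(v_t)$ have the same mean, by Lemma 2 and the unbiasedness of the audit. Consequently,
$$N^2\big(\mathbb E[F(x_N)]-F^*\big)\le X_1+X_2+X_3,\tag{9}$$
where
$$X_1=\sum_IP_IA_t\mathbb E\big[\Psi_I(x_t)-\ell_I(y_t)\big],\qquad X_2=\sum_IP_Ia_I\mathbb E\langle s_I,\bar z_I-\omega^*\rangle,$$
$$X_3=\sum_IP_I\mathbb E\Big\langle s_I,\sum_{n\in I,\,n<t}A_nd_n\Big\rangle .$$

**Step 2: bounding $X_1$.** Every smaller block that contains the last tick $t$ of $I$ also ends at $t$. By (2) and the definitions of $b_I$ and $\lambda_t$,
$$\nabla\Gamma_I(v_t)=e_I+\sum_{I'\subsetneq I,\ I'\ni t}\theta_{I'}e_{I'} .$$
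Since $\theta_{I'}\le2P_{I'}$, the last sum has norm at most $2(\sum_{I'\text{ ends at }t}P_{I'}\|e_{I'}\|^2)^{1/2}$. The weights of the blocks ending at $t$ sum to at most one, so Minkowski's inequality gives
$$\frac1\Lambda\sum_IP_IA_t\mathbb E\|\nabla\Gamma_I(v_t)\|^2\le9\mathsf U.\tag{10}$$

Now decompose
$$\begin{aligned}\Psi_I(x_t)-\ell_I(y_t)={}&\big[\psi_t(x_t)-\psi_t(v_t)-\langle\nabla\psi_t(v_t),y_t-v_t\rangle\big]\\&+\big[\Gamma_I(x_t)-\Gamma_I(v_t)-\langle\nabla\Gamma_I(v_t),x_t-v_t\rangle\big]+\langle\nabla\Gamma_I(v_t),d_t\rangle .\end{aligned}$$
By Assumption 4 and $\Lambda\ge2000\delta$, the second bracket is at most
$$\frac\delta2\|x_t-v_t\|^2+\chi\|x_t-v_t\|\le\frac\Lambda{2000}\|x_t-v_t\|^2+\frac{1000\chi^2}\Lambda .$$
By (5), (6) and $81/2000\le3/64$, the two brackets together have expectation at most
$$-\frac{13}{64}\mathbb ED_t+\frac C\Lambda\Big(\frac{\sigma^2(q)}h+\chi^2\Big).$$
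A block of weight $P_0\ge12/13$ ends at every tick. The brackets therefore contribute at most $-\frac{12}{64}\mathsf D+C\mathsf Z$ to $X_1$. By (6) and (10), the remaining inner products contribute at most $3\sqrt{\mathsf{UD}}\le\frac1{64}\mathsf D+144\mathsf U$. Hence
$$X_1\le-\frac{11}{64}\mathsf D+144\mathsf U+C\mathsf Z.\tag{11}$$

**Step 3: bounding $X_2$.** The update of $w_{I^{++}}$ gives
$$P_Ia_I\langle s_I,\bar z_I-\omega^*\rangle=\frac{m_I}2\big(\|\bar z_I-\omega^*\|^2-\|w_{I^{++}}-\omega^*\|^2\big)+\frac{P_I^2a_I^2}{2m_I}\|s_I\|^2 .$$
By (8), the last term is at most $P_IA_t\|s_I\|^2/(64\Lambda)$. Since $z_n$ is the weighted mean of the active centers $w_I$,
$$\sum_{I\ni n}\frac{m_Ia_n}{a_I}\big(\|z_n-\omega^*\|^2+\|z_n-w_I\|^2-\|w_I-\omega^*\|^2\big)=0 .$$
Summing over $n$ and applying Jensen's inequality within each block yields
$$\sum_Im_I\|\bar z_I-\omega^*\|^2\le\sum_Im_I\big(\|w_I-\omega^*\|^2-\|\bar z_I-w_I\|^2\big).$$
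On each level, the differences $\|w_I-\omega^*\|^2-\|w_{I^{++}}-\omega^*\|^2$ telescope to at most $2R^2$. Also $\sum_jP_j4^j\le2$ by (1). Therefore
$$X_2\le256\Lambda R^2-\frac12\mathsf W+\frac1{64}\mathsf S.\tag{12}$$

**Step 4: bounding $X_3$.** Blocks of level 0 contribute nothing. For the other blocks,
$$\Big\|\sum_{n\in I,\,n<t}A_nd_n\Big\|^2\le A_t|I|\sum_{n\in I}A_n\|d_n\|^2 .$$
Cauchy–Schwarz, (6) and (1) give
$$X_3\le\Big(\mathsf S\,\mathsf D\sum_{j\ge1}P_j2^j\Big)^{1/2}\le\frac{\mathsf S+\mathsf D}{64}.\tag{13}$$

**Step 5: sampling and forecast errors.** The estimates $\widehat\nabla f_j$, $\widehat\nabla\Phi_i$ for $i\ge0$, and $\widehat\nabla\phi$ have conditional variances at most $\nu^2/(P_jh)$, $2\nu^2/h$ and $\sigma^2(q)/h$, respectively. The sampling error of a forecast or audit of level $j$ thus has second moment at most $6(\nu^2+\sigma^2(q))/(P_jh)$. There are at most $2N$ blocks, so these second moments, weighted by $P_IA_t/\Lambda$, sum to at most $C\mathsf Z$.

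The vector $s_I$ equals $r_t+\nabla\Gamma_I(v_t)$ plus its sampling error. Using $\|r_t\|^2\le\Lambda D_t$ and (10), we obtain
$$\mathsf S\le3\mathsf D+27\mathsf U+C\mathsf Z.\tag{14}$$

Next, (8) and the definition of $\hat y_I$ give
$$A_t(y_t-\hat y_I)=a_{I^-}(\bar z_{I^-}-w_{I^-})+a_I(\bar z_I-w_I)+\sum_{n\in I^-\cup I,\ n<t}A_nd_n,$$
where the terms involving $I^-$ are absent for a first block. It follows that
$$A_t\|y_t-\hat y_I\|^2\le12|I|^2\big(\|\bar z_{I^-}-w_{I^-}\|^2+\|\bar z_I-w_I\|^2\big)+6|I|\sum_{n\in I^-\cup I}A_n\|d_n\|^2 .$$
Multiply by $\Lambda P_I$ and sum. Each block appears at most twice, and $\sum_jP_j2^j\le2$, so
$$\Lambda\sum_IP_IA_t\mathbb E\|y_t-\hat y_I\|^2\le24(\mathsf W+\mathsf D).$$
By Assumption 4,
$$\|e_I\|^2\le6\delta^2\big(\|v_t-y_t\|^2+\|y_t-\hat y_I\|^2\big)+3\chi^2+3\|\gamma_I-\nabla G_j(\hat y_I)\|^2 .$$
Combining the last two displays with (6) gives
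$$\mathsf U\le528\,\frac{\delta^2}{\Lambda^2}(\mathsf D+\mathsf W)+C\mathsf Z.\tag{15}$$

**Step 6: conclusion.** Substituting (11)–(14) into (9), we find
$$N^2\big(\mathbb E[F(x_N)]-F^*\big)\le256\Lambda R^2-\frac1{16}\mathsf D-\frac12\mathsf W+145\mathsf U+C\mathsf Z .$$
Since $145\cdot528/2000^2<1/16$, inequality (15) bounds the right side by $256\Lambda R^2+C\mathsf Z$. Divide by $N^2$. The running time is given by Lemma 1. ∎

### C. Proof of Theorem 2

**(a)** A stage of $N$ ticks starts from the previous output and uses $\Lambda=\mu N^2/4096$. Let $N_0$ be the least positive multiple of $2^J$ for which this $\Lambda$ satisfies the condition of Theorem 1. By (1), $T_0:=18hN_0\le C\tau$. Put
$$\eta=C\,\frac{\nu^2+\sigma^2(q)+h\chi^2}{\mu T_0}.$$
By Theorem 1, a stage of $N\ge N_0$ ticks started at $x_0$ satisfies
$$\mathbb E[F(x_N)]-F^*\le\frac\mu{16}\mathbb E\|x_0-\omega^*\|^2+\eta\frac{N_0}N\le\frac18\big(\mathbb E[F(x_0)]-F^*\big)+\eta\frac{N_0}N .$$

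For $T\ge2T_0$, let $n=\lfloor T/(2T_0)\rfloor$ and $b=\lfloor\log_2(n+1)\rfloor$. Run $n$ stages of $N_0$ ticks, followed by stages of $N_0,2N_0,\dots,2^{b-1}N_0$ ticks. This takes at most $2nT_0\le T$ steps.

The initial error contributes at most $\mu R^28^{-(n+1)}\le\mu R^2e^{-cT/\tau}$. The terms involving $\eta$ total at most $8\eta/7$ after the first $n$ stages. By induction, they total at most $2^{1-i}\eta$ after the subsequent stage of $2^iN_0$ ticks. Since $2^b>T/(4T_0)$, their final total is at most $16\eta T_0/T$. This proves (3).

**(b)** For the first $\lfloor T/2\rfloor$ steps, take $h=\lceil64\bar H\rceil$ and let client 1 be the team. By (a), the resulting point $\omega'$ has expected error at most
$$\epsilon'=\mu R^2e^{-cT/\tau_1}+C\,\frac{\sigma^2+\bar H\chi^2}{\mu T}.$$
If $T<C\tau_2$, output $\omega'$. Then (4) holds because $e^{-cT/\tau_2}$ is bounded below.

Otherwise, apply (a) from $\omega'$ for the remaining steps, with the valid pair $(\delta,\chi)=(L,0)$, with $h=64H_{\max}$, and with $q=p$. There is now one level, $\nu^2=\sigma^2(q)=\sum_kp_k^2\sigma_k^2$, and $\tau\le C\tau_2$. As $\mu\mathbb E\|\omega'-\omega^*\|^2\le2\epsilon'$, we obtain (4).

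If all $p_k\sigma_k^2$ are equal, the second phase instead keeps $h=\lceil64\bar H\rceil$ and uses $q_k=p_k/P_0$ on $\mathcal C_0$. Then $\nu^2=\sum_kp_k^2\sigma_k^2$, $\sigma^2(q)\le2\nu^2$ and $H(q)\le h$. Hence $\tau\le C(\bar H\sqrt\kappa+H_{\max})$, and the same argument applies. ∎

### D. Proof of Theorem 3

**The longest period.** Suppose $T<H_{\max}$. Give every client the function $\frac\mu2\|x\|^2$, and add $-\mu Rx_1/p_M$ to that of client $M$. Then $\|\omega^*\|=R$. Client $M$ has not yet uploaded, so the output is $0$ and its error is $\mu R^2/2$.

For $T\ge H_{\max}$, we use whichever of the next two instances gives the larger bound.

**The condition number.** Give every client the quadratic of Nesterov (2004),
$$\frac\mu2\|x\|^2+\frac{L-\mu}8\Big(x_1^2+\sum_{i\ge1}(x_i-x_{i+1})^2-2\beta x_1\Big).$$
Its minimizer has coordinates $\beta\varrho^i$, where $\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Choose $\beta$ so that its norm is $R$. Each time step reveals at most one new coordinate. The error is thus at least $\frac\mu2R^2\varrho^{2T}\ge\frac\mu2R^2e^{-8T/\sqrt\kappa}$.

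**The dissimilarity.** Take the shortest prefix of the clients whose total weight $P$ is at least $1/4$. Then $P\le3/4$. Set $Y_k=0$ on this prefix and $Y_k=H_k$ elsewhere. Let $Y$ equal $Y_k$ with probability $p_k$. The clients outside the prefix are the slowest, so $\mathbb EY^2\ge\bar H^2/4$.

On coordinates $(x_i^+,x_i^-)_{i\ge0}$, define
$$F_k(x)=\frac\mu2\|x\|^2+\frac\delta4\sum_{i\ge0}\big(x_i^+-x^-_{i+Y_k}\big)^2-\langle g,x\rangle .$$
Each client couples disjoint pairs of coordinates, so its Hessian lies between $\mu\,\mathrm{Id}$ and $(\mu+\delta)\mathrm{Id}$. All the assumptions therefore hold.

Let $\Theta(\vartheta)=\mathbb Ee^{\vartheta Y}$ and $s=2\mu/\delta$. By continuity, there is $\vartheta>0$ with $\Theta(\vartheta)\Theta(-\vartheta)=(1+s)^2$. Put $y=\vartheta^2\bar H^2$ and let $Y'$ be an independent copy of $Y$. Using $\cosh u\ge1+u^2/2+u^4/24$ and Jensen's inequality,
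$$(1+s)^2=\mathbb E\cosh\big(\vartheta(Y-Y')\big)\ge1+2P\,\mathbb E[\cosh(\vartheta Y)-1]\ge1+\frac y{16}+\frac{y^2}{768}\ge\Big(1+\frac y{32}\Big)^2 .$$
Hence $\vartheta\le8\sqrt{\mu/\delta}/\bar H$.

Let $\omega^*$ have coordinates
$$x_i^+=\beta e^{-\vartheta i},\qquad x_i^-=\beta\,\frac{\Theta(\vartheta)}{1+s}\,e^{-\vartheta i},$$
with $\beta$ chosen so that $\|\omega^*\|=R$. Set $g=\nabla^2F\,\omega^*$, which makes $\omega^*$ the minimizer. For $i\ge H_{\max}$, the two coordinates of $g$ are
$$\frac\delta2\big[(1+s)x_i^+-\mathbb Ex^-_{i+Y}\big]=0,\qquad\frac\delta2\big[(1+s)x_i^--\mathbb Ex^+_{i-Y}\big]=0 .$$
So $g$ is supported on indices below $H_{\max}$.

Reveal these indices to everyone at time 0. Between two contacts, client $k$ can discover only the partners of coordinates it already knows. It thus raises its largest known index by at most $H_k$ in $H_k$ steps. By induction over contact times, the server and every client making contact at time $t$ know only indices below $H_{\max}+t$. Therefore
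$$F(\omega^T)-F^*\ge\frac\mu2R^2e^{-2\vartheta(T+H_{\max})}\ge\frac\mu2R^2e^{-4\vartheta T}\ge\frac\mu2R^2\exp\Big(-\frac{32T}{\bar H\sqrt{\delta/\mu}}\Big).\qquad∎$$

### E. Proof of Theorem 4

**Upper bound.** Take $h=\lceil64\bar H\rceil$, and let $q$ be uniform on the $\min\{n,\lceil M/2\rceil\}$ fastest clients. These clients lie in $\mathcal C_0$ by (1). We have $H(q)\le\tilde H_n$, $\sigma^2(q)\le2\sigma^2/n$ and $\nu^2=\sigma^2/M$. The bound now follows from (3).

**Lower bound.** Theorem 3 gives $T_{\min}\ge c(H_{\max}+\bar H\sqrt{\delta/\mu})$. We obtain the remaining term from an instance with identical clients.

*The function.* Let
$$m=\Big\lfloor\sqrt{\frac{\kappa-1}{32}}\Big\rfloor\ge1,\qquad\ell=\frac{L-\mu}4,\qquad\rho=\sqrt{\frac{32\epsilon}{\mu m}},\qquad\beta=2m\mu\rho .$$
Let $\varphi$ be the Huber function whose derivative at $u$ is $\ell u$ clipped to $[-\beta,\beta]$. On $\mathbb R^{2m}$, give every client
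$$F(x)=\frac\mu2\|x\|^2-\beta x_1+\sum_{i<2m}\varphi(x_i-x_{i+1}).$$
This function is $L$-smooth and $\mu$-strongly convex.

Let $x$ minimize the quadratic obtained by removing the clipping. Then $x\ge0$, because $\mu\,\mathrm{Id}$ plus a graph Laplacian has an entrywise nonnegative inverse. Put $\zeta_0=\beta$, $\zeta_{2m}=0$ and $\zeta_i=\ell(x_i-x_{i+1})$ otherwise. Stationarity reads $\mu x_i=\zeta_{i-1}-\zeta_i$, so $0\le\zeta_i\le\beta$. The clipping is therefore inactive at $x$, and $x=\omega^*$.

Summing the stationarity equations shows that the coordinates have mean $\rho$. They differ from one another by at most $2m\beta/\ell\le\rho/2$, so each lies in $[\rho/2,3\rho/2]$. Hence $\|\omega^*\|^2\le144\epsilon/\mu\le R^2$. Moreover, every point supported on the first $m$ coordinates has error at least $\mu m\rho^2/8=4\epsilon$.

*The oracle.* Let $i(x)$ be the last nonzero index of $x$, with $i(0)=0$. The gradient vanishes beyond coordinate $i(x)+1$, and that coordinate, if it exists, has magnitude at most $\beta$. The oracle multiplies it by $B/p_*$, where
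$$B\sim\mathrm{Bernoulli}(p_*),\qquad p_*=\frac{\beta^2}{\beta^2+\sigma^2},$$
independently for each client and step. This oracle is unbiased and has variance at most $\sigma^2$.

*Routes.* A *route* is a sequence of client–step pairs $(k_1,t_1),\dots,(k_m,t_m)$ with $t_1<\dots<t_m\le T$, such that each answer can reach the next query and the last answer can reach the server by time $T$. The set of routes is deterministic. An answer extends the last nonzero index of its query by at most one, and only when $B=1$. By induction on the index, the output can have a nonzero coordinate beyond $m$ only if $B=1$ at all $m$ pairs of some route.

Put
$$t_0=\frac12\min_n\Big\{\tilde H_n+\frac{\sigma^2}{n\beta^2}\Big\}.$$
Call client $k$ *fast* if $H_k\le t_0$, and *slow* otherwise. The choice $n=1$ shows that $p_*\le1/t_0$. If there are $n\ge1$ fast clients, then $\tilde H_n\le t_0$. This forces $\sigma^2/(n\beta^2)\ge t_0$, and hence $np_*\le1/t_0$.

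Consider a maximal run of consecutive pairs of a route on one slow client. Enclose it in the interval from that client's last contact before the run, counting time 0 as a contact, to its first contact at or after the end of the run. This interval is longer than $t_0$. Information passes between clients only through the server, so the intervals of different runs have disjoint interiors and lie in $[0,T]$. A route therefore has at most $T/t_0$ slow runs.

*Counting.* Choose the $m$ steps of a route, and label each pair as fast, as the start of a slow run, or as the continuation of one. In the union bound, every pair contributes a factor of at most $1/t_0$, including the choice of client for a fast pair. Each slow run contributes a further factor of at most $M$. The probability that some route succeeds is thus at most
$$\binom Tm3^mt_0^{-m}M^{T/t_0}\le\Big(\frac{3eT}{mt_0}\Big)^mM^{T/t_0}.$$
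If $T\le mt_0/(50\log(eM))$, this is at most $(3e^{1.02}/50)^m<1/2$, and the expected error is at least $2\epsilon$.

Finally, $m\ge c\sqrt\kappa$ and $\beta^2=128m\mu\epsilon$. Hence
$$T_{\min}\ge\frac{mt_0}{50\log(eM)}\ge\frac c{\log(eM)}\min_n\Big\{\tilde H_n\sqrt\kappa+\frac{\sigma^2}{n\mu\epsilon}\Big\}.$$
Together with the bound from Theorem 3, this completes the proof. ∎
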